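# Minimum work of stepwise feedback in anharmonic traps and under stiffness control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback engine that equilibrates between noisy measurements must deliver its trap to a target $L$ after $N$ cycles. The minimum work is known for a harmonic trap of fixed stiffness. We extend that solution to anharmonic traps in any dimension $d$ and to feedback on the stiffness. Consider a smooth trap whose curvature lies between two positive constants, translated under any translation-covariant detector. Its minimum work is $N$ times a single-cycle cost, plus an explicit multiple of the $N$th harmonic number, plus a bounded, convergent remainder that is zero for harmonic traps. For nonconvex landscapes of superlinear polynomial growth, the first two terms remain correct up to $o(\ln N)$ at every dragging velocity where the single-cycle cost has a positive definite or zero Hessian. Suppose next that the convex trap is isotropic, is read with Gaussian noise, and has an adjustable width. The controller then extracts the whole mean potential energy in each cycle, up to a total loss $\theta\ln(N+|L|)+O(1)$, for $|L|\le\exp(N^{1/16})$. The coefficient $\theta$ is independent of the noise and vanishes exactly when $d\le2$. For a harmonic trap with $d\ge3$ it equals $(d-2)k_{\rm B}T$.

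## I. Introduction

Moving a small system between two prescribed energy landscapes costs work, and finding the cheapest protocol is a basic design problem for microscopic machines [1,2]. Without measurements, thermodynamic length gives the answer for many small steps [3,4]. Optimal sequences of finitely many quenches have also been characterized [5].

With measurements, the generalized second law limits the work that can be gained [6,7], but it does not identify the best protocol. Exact solutions come mostly from harmonic traps. They cover a single reading [8], cyclic operation [9], and finite-time transport with costly readings [10], which has also been studied experimentally [11].

Mottes and Brenner [12] considered engines that relax completely between observation-conditioned quenches. They reduced the design problem to a Bellman recursion and solved it for a one-dimensional harmonic trap of fixed stiffness $k$:

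$$
W_N^*=\frac{kL^2}{2N}-\frac{k_{\rm B}T}{2}\,\chi\,(N-\mathcal H_N),\qquad \mathcal H_N=\sum_{r=1}^N\frac1r. \tag{1}
$$

Here $\chi$ is the fraction of the equilibrium variance that the detector resolves. We call the term in $\mathcal H_N$ the *deadline cost*, since it comes from having to end at a prescribed point. Those authors name anharmonic landscapes, several dimensions and stiffness feedback as open directions. Their derivation needs a quadratic value function, which is lost in the first and third cases.

We address all three directions. For translated traps and translation-covariant detectors, Theorem 1 gives the exact coefficient of the deadline cost without assuming convexity. It requires polynomial confinement and a differentiability condition, which in one dimension holds at almost every dragging velocity. For smooth traps with curvature between two positive constants, Theorem 2 holds at every $N$ and $L$, supplies a feedback law, and contains Eq. (1) as its harmonic case.

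Stiffness feedback changes the form of the answer. Theorem 3 treats isotropic traps of the same convex class, under a family of additive noises that includes the Gaussian. For $|L|\le\exp(N^{1/16})$ it determines the minimum work up to a bounded error. The transport and deadline costs merge into one logarithm, which is present only in dimensions three and higher. We close by accounting for the information that these protocols consume.

## II. Feedback cycles and single-cycle work

We set $k_{\rm B}T=1$ and consider the Hamiltonians

$$
H_{\lambda,\sigma}(x)=U\!\left(\frac{x-\lambda}{\sigma}\right),\qquad x,\lambda\in\mathbb R^d,\quad\sigma>0, \tag{2}
$$

with center $\lambda$ and width $\sigma$. For $U(y)=|y|^2/2$ the stiffness is $\sigma^{-2}$. The random vector $y$ always has density proportional to $e^{-U}$, and $\bar U=\mathbb E\,U(y)$.

The protocol is that of Ref. [12]. In cycle $n=0,\dots,N-1$ the system equilibrates, so that $x_n=\lambda_n+\sigma_ny_n$ with independent $y_n$. The controller receives a reading $o_n$ and quenches the trap, doing work $H_{n+1}(x_n)-H_n(x_n)$. Its choice may be random and may use all readings so far. We write $W_N^*$ for the infimum of the expected total work with $\lambda_0=0$ and $\lambda_N=L$.

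We use two classes of landscapes.

- **(G)** $U$ is continuous and $c|y|^\alpha-C\le U(y)\le C(1+|y|^\beta)$, with $c>0$ and $1<\alpha\le\beta$.
- **(C)** $U$ is $C^2$, the eigenvalues of $\nabla^2U$ lie in $[m,M]$ with $m>0$, and $\nabla^2U$ has a finite Lipschitz constant $\gamma$.

Class (G) includes multiwell landscapes. In class (C), $\gamma$ measures the anharmonicity.

Until Sec. IV the width is fixed at $\sigma=1$ and the detector is *translation covariant*: in the frame of the trap, the joint law of $(y,o)$ does not depend on $\lambda$. A shift $u$ then costs $w(o,u)=\mathbb E[U(y-u)-U(y)\mid o]$. The minimum work to cover a displacement $\ell$ in $r$ cycles satisfies [12]

$$
V_r(\ell)=\mathbb E\inf_u\,[\,w(o,u)+V_{r-1}(\ell-u)\,], \tag{3}
$$

with $V_0(0)=0$ and $V_0=+\infty$ elsewhere. Thus $W_N^*=V_N(L)$.

Our results are expressed through three functions of a single cycle:

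$$
h(o,p)=\max_u\,[\,p\cdot u-w(o,u)\,],\qquad \Lambda(p)=\mathbb E\,h(o,p),\qquad \phi(v)=\sup_p\,[\,p\cdot v-\Lambda(p)\,]. \tag{4}
$$

The convex function $\phi(v)$ is the least expected work of one quench whose *mean* displacement is $v$ (Supplementary Section S1). We call $v$ the dragging velocity.

## III. Translated anharmonic traps under partial observation

### A. Transport and deadline costs for general landscapes

**Theorem 1.** *Assume (G) and a translation-covariant detector. Let $v$ be a point at which*

$$
\phi(v+e)=\phi(v)+p\cdot e+\tfrac12e^{\mathsf T}Ae+o(|e|^2),
$$

*with $A$ positive definite or zero. If $A$ is positive definite, the optimal single-cycle shift $u_v(o)$ is almost surely unique, and we set*

$$
\kappa(v)=\tfrac12\operatorname{tr}\,[\,A\operatorname{Cov}u_v(o)\,]. \tag{5}
$$

*If $A=0$, set $\kappa(v)=0$. Then, as $N\to\infty$ with $L=Nv+O(\sqrt N)$,*

$$
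W_N^*=N\phi(L/N)+\kappa(v)\ln N+o(\ln N). \tag{6}
$$

*For $d=1$ the hypothesis holds at almost every $v$. For any $d$, if $U$ is $C^2$ with polynomially bounded Hessian, it holds at $v=\nabla\Lambda(p)$ for almost every $p$.*

A fixed target corresponds to $v=0$. Feedback makes the trap perform a random walk with step covariance $\operatorname{Cov}u_v$, and $A$ prices the corrections that return it to the target. The proof is in Supplementary Section S2.

Perfect observation gives simple examples. In that case $\phi(v)+\bar U$ is the convex envelope of $U$ evaluated at $\mathbb Ey-v$. For a symmetric double well this envelope is flat near the origin, so $\kappa(0)=0$.

Some regularity of $\phi$ is necessary. Take $d=1$, $U=|y|^\alpha$ with $1<\alpha<2$, perfect observation and $L=0$. Since the shifts sum to zero, Jensen's inequality gives $W_N^*-N\phi(0)\ge N\,\mathbb E|N^{-1}\sum_ny_n|^\alpha$. This grows as $N^{1-\alpha/2}$.

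### B. Feedback law and minimum work at finite horizon

Under (C) the hypothesis of Theorem 1 holds everywhere. The shift $u_v(o)$ solves $\nabla_uw(o,u)=\nabla\phi(v)$, and

$$
A(v)=\big(\mathbb E\,K_v(o)^{-1}\big)^{-1},\qquad K_v(o)=\mathbb E[\nabla^2U(y-u_v(o))\mid o]. \tag{7}
$$

**Theorem 2.** *Assume (C) and a translation-covariant detector. For every $N\ge1$ and $L\in\mathbb R^d$,*

$$
W_N^*=N\phi(L/N)+\kappa(L/N)\,\mathcal H_N+b_N(L/N),\qquad |b_N|\le C\gamma, \tag{8}
$$

*where $C$ depends only on $d,m,M$. The functions $b_N$ converge to a continuous function $b$, with $\sup|b_N-b|\le C'\mathcal H_N/\sqrt N$ and $C'=C'(d,m,M,\gamma)$. The feedback law*

$$
\lambda'=\lambda+\frac{r-1}{r}\,u_v(o)+\frac1r\,v,\qquad v=\frac{L-\lambda}{r}, \tag{9}
$$

*used when $r$ cycles remain, reaches the target with expected work at most $W_N^*+C\gamma$.*

The proof is in Supplementary Section S3. For $U=\frac12y^{\mathsf T}Ky$ we have $\gamma=0$ and $u_v=v+\hat y$, where $\hat y=\mathbb E[y\mid o]$. Hence $\kappa=\frac12\operatorname{tr}(K\operatorname{Cov}\hat y)$ and $\phi(v)=\frac12v^{\mathsf T}Kv-\kappa$. In one dimension, Eqs. (8) and (9) become Eq. (1) and the optimal law of Ref. [12].

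For $L=O(\sqrt N)$, Taylor expansion of Eq. (8) gives

$$
W_N^*=N\phi(0)+\nabla\phi(0)\cdot L+\frac{L^{\mathsf T}A(0)L}{2N}+\kappa(0)\,\mathcal H_N+b(0)+o(1). \tag{10}
$$

The transport metric $A(0)$ equals the Fisher metric $\mathbb E\,\nabla^2U(y)$ for a blind detector, and equals $\nabla^2U(\mathbb Ey)$ for a perfect one. Transport and measurement therefore do not decouple in general, although they do in Eq. (1).

## IV. Traps with adjustable stiffness

### A. Minimum work and the role of dimension

The controller now chooses both $\lambda$ and $\sigma$ after each reading, and the end widths $\sigma_0,\sigma_f$ are prescribed. The detector returns $o=x+\xi$ with independent noise of fixed density $e^{-\Phi}$. We assume that $\Phi$ is $C^2$ and that its Hessian eigenvalues lie between two positive constants. Gaussian noise of any nonzero strength is an example. Unlike in Sec. III, the quality of a reading now depends on the control.

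Let $U$ satisfy (C), depend only on $|y|$, and have $U(0)=0$. Write $\nabla^2U(0)=k\mathbb 1$ and $\operatorname{Cov}y=\varsigma^2\mathbb 1$.

In units of the new width, let a quench put the center at offset $a$ from the target and leave the particle at offset $z$ from the center. The particle then has energy $U(z)$. The relaxation that follows lowers the logarithm of its distance to the target by $\mu(a,z)$ on average. The least energy per unit of this decrease is $\theta$:

$$
\mu(a,z)=\ln|a+z|-\mathbb E\ln|a+y|,\qquad \theta=\inf_{\mu(a,z)>0}\frac{U(z)}{\mu(a,z)}. \tag{11}
$$

**Theorem 3.** *Under these assumptions there is a constant $C$, independent of $N$ and $L$, such that*

$$
\big|\,W_N^*+N\bar U-\theta\ln(N+|L|)\,\big|\le C \tag{12}
$$

*for all $N\ge3$ and $|L|\le\exp(N^{1/16})$. With $(d-2)_+=\max(d-2,0)$,*

$$
(d-2)_+\,\frac mM\le\theta\le(d-2)_+\,k\varsigma^2. \tag{13}
$$

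*In particular, for the harmonic trap,*

$$
W_N^*=-\frac d2\,N+(d-2)_+\ln(N+|L|)+O(1). \tag{14}
$$

All three terms of Eq. (1) are affected. The extraction per cycle is that of a perfect detector, whatever the noise strength. The quadratic transport cost disappears. In $d\le2$ the deadline cost is bounded as well, whereas an isotropic harmonic trap in three dimensions loses $k_{\rm B}T\ln N$ to leading order.

The proof is in Supplementary Section S4, and its mechanism is as follows. To keep the total loss from noise bounded, the trap must be softened to a width of order $\sqrt N$. It then wanders a distance of order $N$. On the way back, the controller shrinks the width in proportion to the remaining distance. The logarithm of the distance of a diffusing particle has drift proportional to $d-2$, so only for $d\ge3$ is there an outward drift to pay against.

The logarithm is tied to the use of a single width. If each axis of a harmonic trap has its own stiffness and independent Gaussian noise, $d$ copies of the one-dimensional protocol give $-dN/2+O(1)$.

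### B. Landauer cost of the readings

Creating and erasing a reading costs at least its mutual information with the microstate [7]. Let $\bar I$ be this information, conditioned on the past and averaged over the cycles. Put $Z_\tau=\int e^{-U/\tau}dy$ and $S=\bar U+\ln Z_1$. The argument behind Shannon's lower bound on the rate–distortion function [13] gives the following limit.

**Proposition 4.** *Assume (G) and $\sigma_f=\sigma_0$. For any detector and any policy acting on center and width with $\bar I<\infty$, the expected work is at least $-N\Gamma(\bar I)$, where*

$$
\Gamma(I)=\inf_{\tau>0}\,[\,\bar U+\tau(I-S+\ln Z_\tau)\,]. \tag{15}
$$

*We have $\Gamma(I)<I$ for $I>0$. For the harmonic trap, $\Gamma(I)=\frac d2(1-e^{-2I/d})$.*

The proof is in Supplementary Section S5. At fixed width, a covariant detector with $0<I<\infty$ therefore has net cost at least $N[I-\Gamma(I)]$. The optimal cycle count is thus finite for every landscape in (G), which extends the harmonic conclusion of Ref. [12].

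A harmonic trap of fixed stiffness with isotropic Gaussian noise has $\chi=1-e^{-2I/d}$, so it already attains $\Gamma(I)$ per cycle as $N\to\infty$. At equal information per cycle, stiffness feedback cannot raise the asymptotic extraction. Its gain per cycle in Eq. (14) comes from acquiring more information.

## V. Discussion

Equation (1) is the harmonic case of a general law. Under the hypotheses of Theorems 1 and 2, one feedback cycle determines both the extensive work and the coefficient of the deadline cost. With an adjustable width and the hypotheses of Theorem 3, the same role is played by $\bar U$ and $\theta$, and the detector enters only the bounded remainder.

The closest thermodynamic results are Refs. [9,10,12]. Panizon [10] allows incomplete relaxation and chooses when to measure, which we do not, but keeps the trap harmonic and its stiffness fixed. Bauer, Abreu and Seifert [9] found that stiffness control raises the efficiency of a cyclic engine, and Ref. [12] anticipated a similar benefit. Proposition 4 limits that benefit in the stepwise model. It is consistent with Ref. [9], where the stiffness varies continuously between readings.

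Equation (3) resembles an online allocation problem. Logarithmic losses in such problems were established by Lueker [14], Jasin [15] and Bray [16], whose results concern the order of growth. Our upper bounds in Sec. III use an idea from that literature: re-solve so that the remaining budget per step is a martingale. Our lower bounds use martingale multipliers, as in information-relaxation duality [17]. Matching the two gives the coefficient (5) and, under (C), the constant term.

The protocol behind Theorem 3 waits when it is near the target and hurries when it is far. This strategy appears in work on controlled random walks [18–20], and Clark [19] notes a change of behavior at dimension two. Those papers maximize hitting probabilities under restrictions on the steps. Here the step size is unrestricted, while drift and detector noise both cost work. For $d\ge3$, our small inward steps are modeled on Doob's conditioning of Brownian motion by its Green function.

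Several cases remain open. We do not treat detectors tied to laboratory positions, singular nonzero $A$ in Theorem 1, or width control of general asymmetric traps. The exponent $1/16$ is not optimized. Theorem 3 also uses arbitrarily soft traps, which relax slowly, so a limit on elapsed time would pose a different problem.

---

# Supplementary Information

The positive constants $c,C$ may change from line to line. They never depend on the horizon.

## S1. Single-cycle problem and dual recursion

**Bounds.** Assume (G). The variable $J(o)=1+\mathbb E[|y|^\beta\mid o]$ has all moments. The function $w(o,\cdot)$ is continuous, vanishes at $0$, and satisfies $w(o,u)\ge c|u|^\alpha-CJ(o)$. Hence the set $\mathcal M(o,p)$ of maximizers defining $h$ is nonempty and compact, has closed graph in $p$, and

$$
h(o,p)+|u|^\alpha\le C\big(J(o)+|p|^{\alpha/(\alpha-1)}\big)\qquad\text{for }u\in\mathcal M(o,p). \tag{S1}
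$$

Thus $\Lambda$ is finite and convex. So is $\phi$, because $\phi(v)\le\mathbb E\,w(o,v)\le C(1+|v|^\beta)$. Each is the convex conjugate of the other.

**Optimal rules.** Every rule with mean $v$ has $\mathbb E\,w\ge p\cdot v-\Lambda(p)$ for all $p$, so it costs at least $\phi(v)$.

Conversely, take $p\in\partial\phi(v)$, so that $v\in\partial\Lambda(p)$. For a finite integrable convex integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients [21]. Here $\partial h(o,p)$ is the convex hull of $\mathcal M(o,p)$. There is therefore a possibly randomized rule $u\in\mathcal M(o,p)$ with mean $v$. Its cost is $p\cdot v-\Lambda(p)=\phi(v)$.

**Dual recursion.** Let $\widetilde V_r(p)=\sup_\ell[p\cdot\ell-V_r(\ell)]$, so that $\widetilde V_0=0$. For any centered $\zeta=\zeta(o)$,

$$
w(o,u)+V_{r-1}(\ell-u)\ge(p+\zeta)\cdot\ell-h(o,p+\zeta)-\widetilde V_{r-1}(p+\zeta).
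$$

Minimizing over $u$ and averaging gives

$$
\widetilde V_r(p)\le\mathbb E\big[h(o,p+\zeta)+\widetilde V_{r-1}(p+\zeta)\big]. \tag{S2}
$$

The choice $\zeta=0$, together with the protocol of equal shifts, yields

$$
\widetilde V_r\le r\Lambda,\qquad r\phi(v)\le V_r(rv)\le Cr(1+|v|^\beta). \tag{S3}
$$

## S2. Deadline cost for general landscapes

### A. A comparison lemma

**Lemma S1.** *Let $q\ge4$ be even, $Q$ positive semidefinite, $\delta>0$, and $f_r(e)\le Cr(1+|e|^q)$ for all $r\ge1$ and $e\in\mathbb R^d$. Suppose that, for all large $r$ and all $|e|\le\delta$, there is a centered random vector $\zeta$ with*

$$
\mathbb E|\zeta|^q\le Cr^{-q},\qquad \mathbb E\,\zeta^{\mathsf T}Q\zeta\le a_2r^{-2},\qquad f_r(e)\le\tfrac12e^{\mathsf T}Qe+\frac{a_1}r+\mathbb Ef_{r-1}(e+\zeta),
$$

*where $a_1$ may have either sign. Then, for some $C_1,C_2$ and all $r,e$,*

$$
f_r(e)\le\tfrac r2\,e^{\mathsf T}Qe+C_1r|e|^q+(a_1+\tfrac12a_2)\mathcal H_r+C_2 .
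$$

*Proof.* We use induction, with $C_2$ replaced by $C_1+C_3\sum_{j\le r}j^{-2}$. For large $C_1$, the growth hypothesis proves the claim when $|e|>\delta$ and for the finitely many small $r$. In the other cases, Taylor's theorem and $\mathbb E\zeta=0$ give

$$
(r-1)\,\mathbb E|e+\zeta|^q\le(r-1)|e|^q+C|e|^{q-2}r^{-1}+Cr^{1-q}\le r|e|^q+C'r^{-2}.
$$

The last step uses $C|e|^{q-2}/r\le|e|^q+(C/r)^{q/2}$. The quadratic terms sum to at most $\frac r2e^{\mathsf T}Qe+a_2/(2r)$. Taking $C_3=C_1C'$ closes the induction. ∎

Below we fix an even $q\ge\max\{4,\beta,\alpha/(\alpha-1)\}$. Equations (S1) and (S3) then supply the growth hypothesis.

### B. Proof of Theorem 1

**Uniqueness and stability of the shift.** Suppose $A$ is positive definite. By convexity, $\phi(v+e)-\phi(v)-p\cdot e$ grows at least linearly outside any small ball. For small $e'$, the supremum defining $\Lambda(p+e')$ can therefore be restricted to that ball. This gives

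$$
\Lambda(p+e')=\Lambda(p)+v\cdot e'+\tfrac12e'^{\mathsf T}A^{-1}e'+o(|e'|^2). \tag{S4}
$$

For a coordinate vector $n$ and $t>0$, the difference $\Lambda(p+tn)+\Lambda(p-tn)-2\Lambda(p)$ is at least $t$ times the mean width of $\mathcal M(o,p)$ in direction $n$. By Eq. (S4) it is $O(t^2)$. Hence $\mathcal M(o,p)=\{u_v(o)\}$ almost surely, and $\mathbb Eu_v=v$. The closed graph and Eq. (S1) give

$$
\sup_{u\in\mathcal M(o,p')}|u-u_v(o)|\to0\quad\text{almost surely as }p'\to p. \tag{S5}
$$

**Upper bound.** Fix $\epsilon>0$, put $Q=A+\epsilon\mathbb 1$, and let

$$
f_r(e)=V_r(r(v+e))-r\phi(v)-rp\cdot e .
$$

In Eq. (3), use an optimal single-cycle rule $u$ of mean $v+e$, and set $\zeta=-(u-v-e)/(r-1)$. For small $e$,

$$
f_r(e)\le\phi(v+e)-\phi(v)-p\cdot e+\mathbb Ef_{r-1}(e+\zeta)\le\tfrac12e^{\mathsf T}Qe+\mathbb Ef_{r-1}(e+\zeta).
$$

Subgradients of $\phi$ at $v+e$ tend to $p$ as $e\to0$, so Eq. (S1) bounds the moments of $u$. If $A$ is positive definite, Eq. (S5) and dominated convergence give $\operatorname{Cov}u\to\operatorname{Cov}u_v$. In this case, and also when $A=0$, Lemma S1 applies with $a_1=0$ and $a_2=2\kappa+C\epsilon$. At $e=L/N-v=O(N^{-1/2})$ it gives

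$$
W_N^*\le N\phi(v)+p\cdot(L-Nv)+(\kappa+C\epsilon)\mathcal H_N+O_\epsilon(1).
$$

The first two terms equal $N\phi(L/N)+O(1)$.

**Lower bound.** If $A=0$, Eq. (S3) suffices. Otherwise let

$$
f_r(e)=\widetilde V_r(p+e)-r\Lambda(p)-rv\cdot e,\qquad\zeta=-A(u_v-v)/r .
$$

For a measurable selection $u'\in\mathcal M(o,p+e+\zeta)$ we have $h(o,p+e+\zeta)\le h(o,p+e)+\zeta\cdot u'$. By Eqs. (S1) and (S5) and dominated convergence,

$$
r\,\mathbb E\,\zeta\cdot u'\to-\mathbb E\,(u_v-v)^{\mathsf T}Au_v=-2\kappa\qquad\text{as }(e,r)\to(0,\infty).
$$

By Eqs. (S2) and (S4), Lemma S1 applies with $Q=(1+\epsilon)A^{-1}$, $a_1=-2\kappa+\epsilon$ and $a_2=2(1+\epsilon)\kappa$. Consequently

$$
W_N^*\ge p\cdot L-\widetilde V_N(p)\ge N\phi(v)+p\cdot(L-Nv)+(\kappa-C\epsilon)\mathcal H_N-O_\epsilon(1).
$$

Letting $\epsilon\to0$ proves Eq. (6).

**Almost-everywhere validity.** Alexandrov's theorem states that a finite convex function has a second-order expansion almost everywhere. Applied to $\phi$, it settles $d=1$.

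For general $d$, apply it to $\Lambda$ and take such a point $p$. At a maximizer $u(o)$ we have $\nabla_uw=p$. Choose $B$ so that, with probability at least $1/2$, $\|\nabla_u^2w\|\le B$ on the unit ball around $u(o)$. Use the trial shift $u+e/B$ on this event and $u$ elsewhere. For small $e$ this gives

$$
\Lambda(p+e)\ge\Lambda(p)+e\cdot\mathbb Eu+|e|^2/(4B).
$$

The Hessian of $\Lambda$ is thus positive definite. The argument for Eq. (S4), with the two functions exchanged, gives the required expansion of $\phi$. ∎

## S3. Finite-horizon expansion for convex traps

We prove Theorem 2. Constants $C$ depend only on $d,m,M$, and constants $C'$ may also depend on $\gamma$.

We use the following standard facts. Suppose the negative logarithm of a density has Hessian eigenvalues in $[a,a']$ with $a>0$. Then $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$ [22]. By this inequality and the Cramér–Rao inequality, the covariance eigenvalues lie in $[1/a',1/a]$. In particular $\mathbb E|y-\mathbb Ey|^4\le C$.

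### A. Single-cycle estimates

The function $w(o,\cdot)$ inherits the bounds (C). Its conjugate $h(o,\cdot)$ has gradient $u_v$ and Hessian $K_v^{-1}$ at $p=\nabla\phi(v)$. Averaging and conjugating again proves Eq. (7). The Hessians of $w,h,\Lambda,\phi$ are all $C\gamma$-Lipschitz.

Put $\eta_v=u_v-v$ and $D(o)=\mathbb E[|y-\mathbb Ey|\mid o]$. Let $z$ solve $\nabla U(z)=-p$, and set $u_*=\mathbb Ey-z$. Then $|\nabla_uw(o,u_*)-p|\le MD$, so strong convexity gives $|u_v-u_*|\le(M/m)D$. It follows that $\|K_v-\nabla^2U(z)\|\le C\gamma D$. Using Eq. (7) and $\nabla_vu_v=K_v^{-1}A$, we obtain

$$
|\eta_v|\le C(1+D),\qquad\|K_v-A\|+\|\nabla_v\eta_v\|\le C\gamma(1+D). \tag{S6}
$$

Hence $\kappa=\frac12\mathbb E\,\eta_v^{\mathsf T}A\eta_v$ is bounded by $C$ and is $C\gamma$-Lipschitz.

### B. Matching bounds

Define $G_r(v)=V_r(rv)-r\phi(v)$ and $\widetilde G_r(p)=r\Lambda(p)-\widetilde V_r(p)$. Both vanish at $r=0$. For $r\ge1$,

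$$
\widetilde G_r(p)=\inf_{v'}\big\{G_r(v')+r[\phi(v')+\Lambda(p)-p\cdot v']\big\}. \tag{S7}
$$

The square bracket vanishes at $v'=v=\nabla\Lambda(p)$ and is at least $\frac m2|v'-v|^2$. In particular $\widetilde G_r(p)\le G_r(v)$.

The law (9) shifts the trap by $u_v-\eta_v/r$ and changes the required velocity to $v-\eta_v/r$. Second-order expansion, with Eq. (S6), gives

$$
\mathbb E\big[w(o,u_v-\eta_v/r)+(r-1)\phi(v-\eta_v/r)\big]=r\phi(v)+\frac\kappa{r^2}+\frac{(r-1)\kappa}{r^2}+O(\gamma r^{-2}).
$$

In the same way, for $\zeta=-A\eta_v/r$,

$$
\mathbb E\big[h(o,p+\zeta)+(r-1)\Lambda(p+\zeta)\big]=r\Lambda(p)-\frac{2\kappa}r+\frac\kappa{r^2}+\frac{(r-1)\kappa}{r^2}+O(\gamma r^{-2}).
$$

Equations (3) and (S2) therefore imply

$$
\begin{aligned}
G_r(v)&\le\mathbb E\,G_{r-1}(v-\eta_v/r)+\kappa(v)/r+C\gamma r^{-2},\\
\widetilde G_r(p)&\ge\mathbb E\,\widetilde G_{r-1}(p-A\eta_v/r)+\kappa(v)/r-C\gamma r^{-2}.
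\end{aligned}
$$

Iterate the first inequality from $v_N=v$ and the second from $p_N=p$. This defines two martingales, with $\mathbb E|v_r-v|^2+\mathbb E|p_r-p|^2\le C/(r+1)$. Since $\kappa$ is $C\gamma$-Lipschitz, for $0\le n<N$ we get

$$
\begin{aligned}
G_N(v)&\le\mathbb E\,G_n(v_n)+\kappa(v)(\mathcal H_N-\mathcal H_n)+C\gamma(n+1)^{-1/2},\\
G_N(v)&\ge\mathbb E\,\widetilde G_n(p_n)+\kappa(v)(\mathcal H_N-\mathcal H_n)-C\gamma(n+1)^{-1/2}.
\end{aligned} \tag{S8}
$$

Taking $n=0$ proves Eq. (8). The upper bound is a bound on the work of the law (9), so it also proves the claim about that law.

### C. Convergence of the remainder

We first show that $G_n$ is $C'\mathcal H_n$-Lipschitz. Label the cycles $r=n,\dots,1$, and write the shifts of a policy for displacement $nv$ as $u_v(o_r)+e_r$. The endpoint constraint gives $\sum_r\mathbb Ee_r=0$. The work in excess of $n\phi(v)$ is thus $\sum_r\mathbb EB_v(o_r,e_r)$, where

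$$
B_v(o,e)=w(o,u_v+e)-w(o,u_v)-p\cdot e\ge\tfrac m2|e|^2 .
$$

By Eq. (8), a nearly optimal policy has $\sum_r\mathbb E|e_r|^2\le C'\mathcal H_n$.

For $|v'-v|\le1$, use instead the shifts

$$
u_{v'}(o_r)+e_r+f_r,\qquad f_r=-\sum_{j=r}^n\frac{\eta_{v'}(o_j)-\eta_v(o_j)}{j}.
$$

They use only readings already taken, and they sum exactly to $nv'$. The summands of $f_r$ are independent and centered, and $|u_{v'}-u_v|\le C|v'-v|$. Therefore $\mathbb E|f_r|^2\le C|v'-v|^2/r$. The Hessian bounds give

$$
B_{v'}(o,e+f)\le B_v(o,e)+C\gamma|v'-v||e|^2+M|e||f|+\tfrac M2|f|^2 .
$$

Summing and applying the Cauchy–Schwarz inequality yields $G_n(v')\le G_n(v)+C'\mathcal H_n|v'-v|$. Symmetry and subdivision give the Lipschitz bound.

Equation (S7) now gives $\widetilde G_n(p)\ge G_n(\nabla\Lambda(p))-C'\mathcal H_n^2/n$. Inserting both estimates in Eq. (S8), we find $\sup|b_N-b_n|\le C'\mathcal H_n/\sqrt n$ for all $N>n\ge1$. The continuous functions $b_N$ thus converge uniformly at the stated rate. ∎

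## S4. Minimum work with adjustable stiffness

We prove Theorem 3. Put the target at the origin and write $\nu=(d-2)_+$. Since $\mathbb EH_n(x_n)=\bar U$, the quantity $W_N^*+N\bar U$ is the least expected sum of the post-quench energies $U((x_n-\lambda_{n+1})/\sigma_{n+1})$. We call these energies *costs*. Note that $\frac m2|z|^2\le U(z)\le\frac M2|z|^2$.

The posterior density is proportional to $\exp[-U((x-\lambda)/\sigma)-\Phi(o-x)]$. Let $\hat x$ be its mean and $\underline\sigma=\min(\sigma,1)$. The covariance bounds quoted in Section S3 give, for every trap and every reading,

$$
c_0\,\underline\sigma^2\le\mathbb E[|x-\hat x|^2\mid o]\le C. \tag{S9}
$$

Moreover $\hat x-x=\xi-\mathbb E[\xi\mid o]$, so each of its moments is bounded uniformly over traps.

### A. The coefficient θ

**Small moves.** Write $a+z=n/s$ with $|n|=1$ and $s>0$. Then $\mu=-\mathbb E\ln\rho$, where $\rho=|n+s(y-z)|$.

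Take $z=t\varsigma^2s\,n$ with $t$ bounded and $s$ small. Let $\delta\ge0$ be any random variable with $\|\delta\|_{L^6}=O(s^3)$. For $\omega=(\rho+\delta)^2-1$,

$$
\mathbb E\omega=\varsigma^2s^2(d-2t)+O(s^3),\qquad\mathbb E\omega^2=4\varsigma^2s^2+O(s^3),\qquad\mathbb E|\omega|^3=O(s^3).
$$

For $\epsilon\in[0,1]$, the function $[(1+\omega)^{\epsilon/2}-1]/\epsilon$, read as $\frac12\ln(1+\omega)$ at $\epsilon=0$, has negative fourth derivative. It is therefore at most $\omega/2-(2-\epsilon)\omega^2/8+|\omega|^3$. Hence

$$
\mathbb E\,\frac{(\rho+\delta)^\epsilon-1}{\epsilon}\le\tfrac12\varsigma^2s^2(d-2+\epsilon-2t)+Cs^3. \tag{S10}
$$

Since $U(z)=\frac12kt^2\varsigma^4s^2+O(s^3)$, the case $\epsilon=0$ gives

$$
U(z)+k\varsigma^2t\;\mathbb E\ln(\rho+\delta)\le-\tfrac12k\varsigma^4s^2\,t\,(t-d+2)+Cs^3. \tag{S11}
$$

The right side is negative for any $t>\nu$ and small $s$. Thus $\theta\le\nu k\varsigma^2$.

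**Positivity for $d\ge3$.** The relative entropy of the law of $y$ with respect to that of $y+z$ is $\mathbb E[U(y-z)-U(y)]\le M|z|^2/2$. The Gibbs variational inequality gives

$$
\mathbb E\ln|a+y|^{2-d}\le\tfrac M2|z|^2+\ln\mathbb E|a+z+y|^{2-d}.
$$

The law of $y$ is isotropic and $|\cdot|^{2-d}$ is superharmonic, so the last expectation is at most $|a+z|^{2-d}$. Hence $\nu\mu\le(M/m)U(z)$. This proves Eq. (13). For a harmonic trap both bounds in Eq. (13) equal $\nu$.

**Attainment when $\theta<\nu k\varsigma^2$.** Here $d\ge3$. The continuous function $\Psi(a)=\mathbb E\ln|a+y|$ strictly exceeds $\ln|a|$, because $\ln|\cdot|$ is strictly subharmonic. Consequently

$$
\Psi(a)\ge\ln(1+|a|)-C. \tag{S12}
$$

Taylor expansion and the Gaussian tails of $y$ give $\Psi(a)-\ln|a|=(1+o(1))\,\nu\varsigma^2/(2|a|^2)$ as $|a|\to\infty$.

Along a minimizing sequence for Eq. (11), $U(z)\le C\mu\le C[1+\ln(1+|z|)]$, so $z$ is bounded. Suppose $|a|\to\infty$ along a subsequence. Then $\mu\le|z|/|a|\to0$, so $z\to0$, and

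$$
\mu\le\frac{|z|}{|a|}-(1+o(1))\frac{\nu\varsigma^2}{2|a|^2}\le(1+o(1))\frac{|z|^2}{2\nu\varsigma^2}.
$$

This would give $\theta\ge\nu k\varsigma^2$, a contradiction.

The sequence therefore has a limit point, at which $\mu\ge0$. There $z\ne0$, since $\mu(a,0)<0$. Thus $U(z)>0$, which forces $\mu>0$, and the infimum is attained.

**The approach move.** Set $\epsilon_r=r^{-1/16}$ and $\theta_r=\theta+k\varsigma^2\epsilon_r$. For large $r$ and every unit vector $n$, there are $s\ge r^{-1/4}$ and $z$ such that

$$
U(z)+\theta_r\,\mathbb E\ln(\rho+\delta)\le-cr^{-5/8},\qquad\mathbb E(\rho+\delta)^{\epsilon_r}\le1-cr^{-5/8}, \tag{S13}
$$

whenever $\delta\ge0$ and $\|\delta\|_{L^6}=O(r^{-2})$.

If $\theta=\nu k\varsigma^2$, use Eqs. (S10) and (S11) with $s=r^{-1/4}$ and $t=\nu+\epsilon_r$. Then $s^2\epsilon_r^2=r^{-5/8}$ dominates $s^3=r^{-3/4}$.

Otherwise use a minimizer, rotated to the direction $n$. It has $U(z)+\theta_r\mathbb E\ln\rho=-k\varsigma^2\epsilon_r\mu$ and $\mathbb E\rho^{\epsilon_r}=1-\epsilon_r\mu+O(\epsilon_r^2)$. Adding $\delta$ changes these by at most $C\,\mathbb E[\delta(1+1/\rho)]=O(r^{-2})$, because $\mathbb E\rho^{-2}<\infty$ for $d\ge3$.

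### B. Upper bound

Let $X=\hat x$ be the current estimate. For constants $K,\Omega\ge1$, define

$$
q_r(X)=\sqrt{|X|^2+K^2r^2},\qquad P_r=q_r+Kr,\qquad F_r=\theta_r\ln P_r+\Omega r^{-1}P_r^{\epsilon_r}.
$$

We construct a policy whose expected remaining cost, given any history with $r\ge3$ quenches left, is at most

$$
F_r(X)+C_\Omega\sum_{j<r}j^{-33/32}. \tag{S14}
$$

The constants are chosen in the order $K$, a threshold $r_0\ge3$, $\Omega$, and $C_\Omega$.

**Direct finish.** Suppose $r\le r_0$ or $\ln P_r\ge r^{1/4}$. Keep the center at the target and use the widths $\sigma_fP_r^{1-i/r}$ for $i=1,\dots,r$. By Eq. (S9) and $P_r\ge\max(|X|,1)$, the total cost is at most $CrP_r^{2/r}$.

For $r\ge3$ we have $\epsilon_r-2/r\ge\epsilon_r/4$. The cost is therefore at most $F_r$ provided $Cr^2\le\Omega P_r^{\epsilon_r/4}$. A large $\Omega$ ensures this in both cases, since in the second $P_r^{\epsilon_r/4}\ge\exp(r^{3/16}/4)$.

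**Inductive step.** In the remaining cases $r+1>r_0$ quenches are left, and $P=P_{r+1}(X)$ satisfies $\ln P<(r+1)^{1/4}$. Since $\epsilon_r-\epsilon_{r+1}\le r^{-17/16}$,

$$
(\theta_r-\theta_{r+1})\ln P\le Cr^{-17/16}\ln P,\qquad\frac{r^{-1}P^{\epsilon_r}}{(r+1)^{-1}P^{\epsilon_{r+1}}}\le1+\frac Cr+Cr^{-17/16}\ln P. \tag{S15}
$$

Both errors are $O(r^{-13/16})$. Primes denote the next cycle.

*Approach, if $|X|>r^3$.* Take the move (S13) with $n=X/|X|$, and set $\sigma'=s|X|$ and $\lambda'=X-\sigma'z$. The posterior error is centered, so Eq. (S9) bounds the cost by $U(z)+C/\sigma'^2\le U(z)+Cr^{-5}$. The next position satisfies $|x'|=|X|\rho$. Thus

$$
P_r(X')\le P\,(\rho+\delta),\qquad\delta=\frac{|X'-x'|+2Kr}{|X|},\qquad\|\delta\|_{L^6}=O(r^{-2}).
$$

The gains of order $r^{-5/8}$ in Eq. (S13) exceed the errors in Eq. (S15) once $r_0$ is large, independently of $\Omega$. The cost plus $\mathbb EF_r(X')$ is then at most $F_{r+1}(X)$.

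*Wait, if $|X|\le r^3$.* Set $\lambda'=X$ and $\sigma'^2=P/\sqrt{\theta_r}$. The cost is at most $C\sqrt{\theta_r}/P$, and $\mathbb E|X'|^2\le|X|^2+d\varsigma^2\sigma'^2$. Jensen's inequality and $P\le2q_{r+1}(X)$ give

$$
\mathbb EP_r(X')\le P-K+d\varsigma^2/\sqrt{\theta_r}.
$$

By concavity, with $C_1$ independent of $K$,

$$
\text{cost}+\theta_r\mathbb E\ln P_r(X')\le\theta_r\ln P+\frac{C_1\sqrt{\theta_r}-K\theta_r}{P},\qquad\mathbb EP_r(X')^{\epsilon_r}\le P^{\epsilon_r}\Big(1+\frac Cr\Big).
$$

If $\theta>0$, choose $K\ge C_1/\sqrt\theta$, so that $C_1\sqrt{\theta_r}-K\theta_r\le0$. If $\theta=0$, choose $K=1$, so that $C_1\sqrt{\theta_r}/P=O(r^{-33/32})$. In this region $\ln P=O(\ln r)$ and $P^{\epsilon_r}=O(1)$. By Eq. (S15), the cost plus $\mathbb EF_r(X')$ is at most $F_{r+1}(X)+C_\Omega r^{-33/32}$. This proves Eq. (S14).

**Conclusion.** Initially $\mathbb EP_N(X)\le C(N+|L|)$, and the restriction on $L$ gives $\epsilon_N\ln(N+|L|)\le C$. Jensen's inequality yields $\mathbb EF_N(X)\le\theta\ln(N+|L|)+C$. The sum in Eq. (S14) is bounded, so this is the upper bound in Eq. (12).

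### C. Lower bound

Costs are nonnegative, so we may assume $\theta>0$ and hence $d\ge3$. We build two functions of the trap and show that their maximum is a subsolution of the Bellman recursion.

**Distance to the target.** Let $f(\lambda,\sigma)=\theta\,\mathbb E\ln|\lambda+\sigma y|$. For any quench, put $z=(x-\lambda')/\sigma'$. The definition (11) gives

$$
U(z)+f(\lambda',\sigma')\ge\theta\ln|x|. \tag{S16}
$$

The right side does not depend on the action, and its mean is $f(\lambda,\sigma)$. By Eq. (S12), $f\ge\theta\ln(|\lambda|+\sigma)-C$.

**Time remaining.** Let $D=d\varsigma^2$ and $R_r=1+\delta r$. Define

$$
g_r(\lambda,\sigma)=\theta\ln R_r+\epsilon\min\Big\{\Theta+1,\frac{|\lambda|^2+D\sigma^2/2}{R_r^2}\Big\}+\epsilon\ln\underline\sigma .
$$

We choose the constants $\Theta,\epsilon,\delta$ in this order, with $\epsilon(\Theta+1)\le\theta$ and $\delta\le1$. Wherever $g_r\ge f$ we then have $|\lambda|+\sigma\le C_0R_r$, with $C_0$ independent of these choices. Fix such a trap, and write $R=R_r$ and $t=\min(\sqrt\Theta,|x|/R)$.

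Choose $\Theta\ge4C_0^2$ so large that $\mathbb E[4|y|^2;\,|y|\ge\sqrt\Theta/(2C_0)]\le D/2$. On the event $|x|>\sqrt\Theta R$ we have $|x|\le2\sigma|y|$ and $|y|\ge\sqrt\Theta/(2C_0)$. Since $\mathbb E|x|^2=|\lambda|^2+D\sigma^2$, it follows that

$$
\mathbb E\,t^2\ge(|\lambda|^2+D\sigma^2/2)/R^2. \tag{S17}
$$

For any quench, $|\lambda'|\ge Rt-\sigma'|z|$. Hence

$$
\frac{|\lambda'|^2}{R^2}\ge t^2-\frac{2t\sigma'|z|}R\ge t^2-\frac{D\sigma'^2}{4R^2}-\frac{4\Theta}D|z|^2 .
$$

Since $R_{r-1}\le R$ and $t^2\le\Theta$, this gives

$$
\frac{4\Theta}D|z|^2+\min\Big\{\Theta+1,\frac{|\lambda'|^2+D\sigma'^2/2}{R_{r-1}^2}\Big\}\ge t^2+\min\Big\{1,\frac{D\sigma'^2}{4R^2}\Big\}. \tag{S18}
$$

Require also $\epsilon\le\min\{mD/(16\Theta),\,mc_0/4\}$. We split the bound $U(z)\ge\frac m2|z|^2$ into two halves. One half pays for the first term of Eq. (S18). By Eq. (S9), the other has conditional mean at least $\epsilon\underline\sigma^2/\sigma'^2$. For every reading and every action,

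$$
\mathbb E[U(z)\mid o]+g_{r-1}(\lambda',\sigma')\ge\theta\ln R_{r-1}+\epsilon\,\mathbb E[t^2\mid o]+\epsilon\ln\underline\sigma+\epsilon\,\Xi,
$$

where

$$
\Xi=\frac{\underline\sigma^2}{\sigma'^2}+\ln\frac{\min(\sigma',1)}{\underline\sigma}+\min\Big\{1,\frac{D\sigma'^2}{4R^2}\Big\}.
$$

There are three cases.

- If $\sigma'\le1$, then $\Xi\ge1/2$, because $u^2-\ln u\ge1/2$ for all $u>0$.
- If $\sigma'>1$ and $\underline\sigma\le1/2$, then $\Xi\ge\ln2$.
- Otherwise the arithmetic–geometric mean inequality gives $\Xi\ge\min\{1,\sqrt D/(2R)\}$.

Thus $\Xi\ge c_1/R$ with $c_1=\frac12\min(1,\sqrt D)$. Choose $\delta$ so that $2\theta\delta\le\epsilon c_1$. Then $\epsilon\Xi\ge\theta\ln(R_r/R_{r-1})$, and

$$
\mathbb E[U(z)\mid o]+g_{r-1}(\lambda',\sigma')\ge\theta\ln R_r+\epsilon\,\mathbb E[t^2\mid o]+\epsilon\ln\underline\sigma. \tag{S19}
$$

The right side does not depend on the action. By Eq. (S17), its mean is at least $g_r(\lambda,\sigma)$.

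**Conclusion.** Use Eq. (S16) where $f\ge g_r$ and Eq. (S19) elsewhere. By induction, the minimum cost with $r$ cycles left is at least $\max(f,g_r)-C$, where $C$ is the value of $\max(f,g_0)$ at the final trap $(0,\sigma_f)$. At the initial trap $(-L,\sigma_0)$ we have $f\ge\theta\ln(1+|L|)-C$ and $g_N\ge\theta\ln N-C$. This proves the lower bound in Eq. (12), with no restriction on $L$. ∎

## S5. Information bound

We prove Proposition 4. Let $p_n$ be the equilibrium density in cycle $n$, let $\pi_n$ be the posterior, and let $q_n=\sigma_{n+1}^{-d}Z_\tau^{-1}e^{-H_{n+1}/\tau}$. At $x_n$,

$$
\ln\frac{\pi_n}{q_n}=\ln\frac{\pi_n}{p_n}-H_n(x_n)-\ln Z_1+\frac{H_{n+1}(x_n)}\tau+\ln Z_\tau+d\ln\frac{\sigma_{n+1}}{\sigma_n}.
$$

The mean of the left side is an averaged relative entropy, so it is nonnegative. The last terms cancel along every trajectory when summed over $n$. Therefore

$$
\sum_n\mathbb EH_{n+1}(x_n)\ge N\tau\,(S-\bar I-\ln Z_\tau).
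$$

Subtracting $N\bar U$ and optimizing over $\tau$ gives the bound $-N\Gamma(\bar I)$.

At $\tau=1$, the bracket in Eq. (15) has value $I$ and derivative $I$. A slightly smaller $\tau$ thus gives $\Gamma(I)<I$ when $I>0$. For a harmonic trap, $\ln Z_\tau=\ln Z_1+\frac d2\ln\tau$. The minimum is then at $\tau=e^{-2I/d}$, with value $\frac d2(1-e^{-2I/d})$. ∎
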